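# A Short Proof of the Regret Bounds for Lipschitz Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual multi-armed bandits in which the expected payoff is Lipschitz in both the context and the action. Lu, Pál and Pál [2010] showed that their query-ad-clustering algorithm has regret $O(T^{\frac{a+b+1}{a+b+2}+\epsilon})$, where $a,b$ are the covering dimensions of the two spaces. They also gave a lower bound of the same form in terms of packing dimensions.

We prove both bounds in full, for the same algorithm, from Markov's inequality and Taylor estimates for the exponential and the logarithm. The upper bound needs only a one-sided deviation estimate for one action per cluster. In the lower bound, a single application of $e^u\ge 1+u$ replaces the usual information-theoretic inequalities and gives the leading constant $1/8$ for every pair of spaces.

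## 1 INTRODUCTION

A search engine answers each query $x$ with an ad $y$, which is clicked with an unknown probability $\mu(x,y)$. The engine sees the outcome only for the ad it shows, so learning $\mu$ costs clicks. Its *regret* is the expected number of clicks it loses compared with always showing the best ad for the current query. If similar queries and similar ads have similar click probabilities, one observation is informative about many pairs. The achievable regret then depends on the geometry of the two spaces.

Lu, Pál and Pál [2010] quantified this dependence in the following theorem, whose terms are defined in section 1.2.

**Theorem 1** (Lu, Pál and Pál). *Let $(X,L_X)$ be a query space and $(Y,L_Y)$ an ad space with at least two points. Denote their covering dimensions by $a,b$ and their packing dimensions by $\tilde a,\tilde b$.*

- *If $\gamma>\frac{a+b+1}{a+b+2}$, there are constants $C,T_0$ such that the query-ad-clustering algorithm $A$ satisfies $\mathcal R_A(T)\le C\,T^\gamma$ for every instance, every $T\ge T_0$ and every sequence of $T$ queries.*
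- *If $\gamma<\frac{\tilde a+\tilde b+1}{\tilde a+\tilde b+2}$, there are constants $C,T_0>0$ such that, for every $T\ge T_0$ and every algorithm $A$, some instance and some sequence of $T$ queries give $\mathcal R_A(T)\ge C\,T^\gamma$.*

Our contribution is a simpler proof, which rests on two observations.

1. The index of an ad records the payoff that the ad has actually earned. If the index was high when the ad was last chosen, then the ad has earned enough, whatever its true mean is. It therefore suffices to show that one good ad keeps a high index.
2. If $\Lambda$ is a likelihood ratio and $\rho\in[0,1]$ is a normalized regret, then $\Lambda(1+2\rho)\ge 1+\rho+\ln\Lambda$ pointwise. Averaging this over fair coin flips gives the lower bound.

Sections 1.1–1.3 cover earlier work, the model, and the steps that our proof removes. The upper bound is proved in section 2 and the lower bound in section 3.

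### 1.1 RELATED WORK

Query-ad-clustering runs a version of the UCB rule of Auer et al. [2002a] on a uniform discretization. Such discretizations were used by Kleinberg [2004] for actions and by Hazan and Megiddo [2007] for contexts. Slivkins [2014] proves more general bounds using adaptive partitions. He also notes that running Exp3 in each cluster attains the rate of Theorem 1. That argument concerns a different algorithm, so it does not give the first part of the theorem.

Our first observation is known in other settings. The closest argument is due to Abbasi-Yadkori et al. [2020, Theorem 2.1]. For a different selection rule, they bound the realized regret of each learner at its last use and need optimism only for the best learner. Cutkosky et al. [2020] analyze a modified UCB rule in a related way. Esmaeili et al. [2025] show that UCB earns nearly the mean of an honest arm even when the other arms are strategic. Our deviation estimate uses the standard exponential-moment method of Hoeffding [1963] and Azuma [1967].

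The hard instances are essentially those of Lu et al. [2010], who place a copy of the biased-coin construction of Auer et al. [2002b] at each query. Working with a $[0,1]$-valued variable instead of an event follows Garivier et al. [2019]. Our second observation is a linearized form of the easy direction of the variational formula of Donsker and Varadhan [1975]. Other change-of-measure bounds that are linear in a divergence appear in Gerchinovitz et al. [2020] and Foster et al. [2021]. We do not claim the inequality as new, but we have not seen the bandit lower bound derived from it as in Lemma 7.

### 1.2 NOTATION

**Definition 2.** *Let $(X,L_X)$ and $(Y,L_Y)$ be nonempty metric spaces of queries and ads. An* instance *is a function $\mu:X\times Y\to[0,1]$ such that, for all $x,x',y,y'$,*

$$|\mu(x,y)-\mu(x',y')|\le L_X(x,x')+L_Y(y,y'). \tag{1}$$

The queries $x_1,\dots,x_T$ are fixed in advance. In round $t$ the algorithm sees $x_t$ and chooses $y_t\in Y$ as a function of $x_t$ and the earlier rounds. It then receives a payoff $\hat\mu_t\in[0,1]$ whose mean, given the past, is $\mu(x_t,y_t)$. The regret is

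$$\mathcal R_A(T)=\mathbf E\sum_{t=1}^T\Big(\sup_{y\in Y}\mu(x_t,y)-\hat\mu_t\Big).$$

Replacing $\hat\mu_t$ by $\mu(x_t,y_t)$ does not change the expectation of any term.

**Definition 3.** *For a metric space $Z$, let $\mathcal N(Z,r)$ be the least number of sets covering $Z$ within each of which all distances are below $r$. Let $\mathcal M(Z,r)$ be the largest size of an $r$-separated subset, meaning one whose distinct points are at distance at least $r$. The* covering dimension *and the* packing dimension *of $Z$ are, respectively,*

$$\inf\{s:\ \exists c>0\ \forall r\in(0,1]\quad \mathcal N(Z,r)\le cr^{-s}\},$$

$$\sup\{s:\ \exists c>0\ \forall r\in(0,1]\quad \mathcal M(Z,r)\ge cr^{-s}\}.$$

Each part of Theorem 1 presupposes that the dimensions it mentions are finite. We write $u_+=\max\{u,0\}$ and use the estimates

$$e^u\ge1+u\ \ (u\in\mathbb R),\qquad e^u\le1+u+u^2\ \ (|u|\le1),\qquad \ln(1+u)\ge u-u^2\ \ (|u|\le\tfrac12). \tag{2}$$

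The first is convexity. The other two hold because, in the stated ranges, the terms of degree at least two in the power series sum to at most $u^2$ in absolute value.

### 1.3 COMPARISON WITH EARLIER PROOFS

For the upper bound, Lu et al. [2010] build two-sided confidence intervals for all ads, divide the ads into good and bad ones, and bound the number of displays of each bad ad. The shortest alternative we know adapts the textbook analysis of UCB [Slivkins, 2019, Section 1.3.3]. It avoids the division into cases, but it still needs a confidence interval for every ad in order to turn its index into a bound on its gap. Since the payoffs within a cluster are not identically distributed, these intervals come from the Azuma–Hoeffding inequality, as in Slivkins [2014, Claim 4.3].

Our proof controls one tail of one ad, and it proves that estimate directly. No gaps appear, and the empirical averages of the other ads are never compared with their means.

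For the lower bound, Lu et al. [2010] defer the proof of the central lemma to a full version. The shortest proofs we know of that step are the finite-armed arguments of Auer et al. [2002b], Garivier et al. [2019] and Lattimore and Szepesvári [2020, Chapter 15]. They remain the method in recent work such as Wang et al. [2026]. Applied here, they take four steps:

1. Reduce to algorithms that play within a finite set of ads.
2. Compute a Kullback–Leibler divergence between laws of the history.
3. Apply Pinsker's inequality or the Bretagnolle–Huber inequality, each of which needs its own proof.
4. Average the resulting nonlinear bounds over the arms, or single out a rarely played arm.

Lemma 7 keeps step 2, as a one-line estimate for the logarithm of a product. It replaces step 3 by $e^u\ge1+u$ and needs neither step 1 nor step 4.

## 2 QUERY-AD-CLUSTERING ALGORITHM

Fix $\gamma>\frac{a+b+1}{a+b+2}$. Choose $a'>a$ and $b'>b$ such that

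$$\delta:=\frac{a'+b'+1}{a'+b'+2}<\gamma.$$

Choose $c,d$ such that $\mathcal N(X,r)\le cr^{-a'}$ and $\mathcal N(Y,r)\le dr^{-b'}$ for all $r\in(0,1]$. With these parameters, the algorithm of Lu et al. [2010] is as follows.

**Algorithm Description:** Phase $i=0,1,2,\dots$ consists of the rounds $2^i\le t<2^{i+1}$ and uses the scale $r=2^{-i/(a'+b'+2)}$. The query space is partitioned into $N\le cr^{-a'}$ nonempty clusters $X_1,\dots,X_N$ of diameter at most $r$. A set $Y_0$ of $K\le dr^{-b'}$ ads is chosen so that every ad is within distance $r$ of one of them.

Statistics are kept separately for each cluster and each phase. Suppose that $y\in Y_0$ has so far been displayed $n$ times for a cluster, with average payoff $\bar\mu$ (taken to be $0$ if $n=0$). Its *index* in that cluster is

$$\bar\mu+\sqrt{\frac{4i}{1+n}}.$$

Each query is answered by an ad of largest index in the query's cluster, with ties broken arbitrarily.

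For the next two lemmas, fix a phase $i\ge1$ and a cluster $X_j$, and consider only the rounds belonging to both. Let

$$\theta=\max_{y\in Y_0}\ \inf_{x\in X_j}\mu(x,y),$$

and let $y^*$ attain the maximum.

**Lemma 4.** *With probability at least $1-2^{-i}$, every displayed ad has index at least $\theta$ at the moment it is chosen.*

*Proof.* The chosen ad has the largest index, so it suffices to consider $y^*$. Fix $0\le n<2^i$ and put $R=\sqrt{4i/(1+n)}$. Let $B_n$ be the event that $y^*$ reaches $n$ displays and its index is then below $\theta$. We show that $\Pr[B_n]\le4^{-i}$, and the lemma follows by summing over $n$.

If $R\ge1$, then $B_n$ is empty. So assume $R<1$, which forces $n\ge1$. Whenever $y^*$ is displayed, its payoff has conditional mean $\mu(x_t,y^*)\ge\theta$ and conditional variance at most $1/4$. In such a round, (2) gives

$$\mathbf E\big[e^{R(\theta-\hat\mu_t)}\mid\text{past}\big]\le\mathbf E\big[e^{R(\mu(x_t,y^*)-\hat\mu_t)}\mid\text{past}\big]\le1+R^2/4\le e^{R^2/4}.$$

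Let $\chi_t$ indicate that round $t$ is one of the first $n$ displays of $y^*$. This indicator is determined before $\hat\mu_t$ is drawn. Hence each factor of

$$W=\prod_t\exp\Big(\chi_t\big[R(\theta-\hat\mu_t)-R^2/4\big]\Big)$$

has conditional expectation at most $1$, and $\mathbf E[W]\le1$.

On $B_n$ we have $\sum_t\chi_t=n$ and $\sum_t\chi_t(\theta-\hat\mu_t)>nR$, so

$$W>e^{3nR^2/4}=e^{3in/(n+1)}\ge e^{3i/2}\ge4^i.$$

Markov's inequality gives $\Pr[B_n]\le4^{-i}$. □

**Lemma 5.** *If the cluster receives $m$ queries during the phase up to round $T$, their contribution to the regret is at most $3rm+3Ki/r$.*

*Proof.* Take $x\in X_j$ and $y\in Y$, and let $y_0\in Y_0$ be within distance $r$ of $y$. By (1),

$$\mu(x,y)\le\inf_{x'\in X_j}\mu(x',y_0)+2r\le\theta+2r.$$

The contribution is therefore at most $2rm+\mathbf E[D]$, where $D=\sum_t(\theta-\hat\mu_t)$ and the sum runs over the $m$ rounds.

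Suppose the event of Lemma 4 holds. Consider an ad $y$ displayed $n+1\ge1$ times in these rounds, and let $\bar\mu$ be the average of its first $n$ payoffs. At its last display its index was at least $\theta$, so $\theta-\bar\mu\le\sqrt{4i/(1+n)}$. Thus

$$\sum_{t:\,y_t=y}(\theta-\hat\mu_t)\ \le\ 1+n(\theta-\bar\mu)\ \le\ 1+2\sqrt{in}\ \le\ 1+rn+\frac ir. \tag{3}$$

Summing over the displayed ads gives $D\le rm+K(1+i/r)$.

The event fails with probability at most $2^{-i}$, and $D\le m\le2^i$ always. Since $i/r\ge1$,

$$\mathbf E[D]\le rm+K(1+i/r)+1\le rm+3Ki/r.\qquad\square$$

**Lemma 6.** *For every instance, every $T\ge1$ and every query sequence,*

$$\mathcal R_A(T)\le1+12\,(1+cd\log_2T)\,T^\delta.$$

*Proof.* Phase $0$ contributes at most $1$. Summing Lemma 5 over the clusters shows that phase $i\ge1$ contributes at most

$$3r2^i+3NKi/r\le3(1+cd\,i)\,2^{i\delta}.$$

Only phases with $i\le\log_2T$ occur. As $\delta\ge1/2$, the sum of $2^{i\delta}$ over these phases is at most $T^\delta/(1-2^{-1/2})\le4T^\delta$. □

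Since $\delta<\gamma$, the first part of Theorem 1 follows.

## 3 A LOWER BOUND

Fix $\gamma<\frac{\tilde a+\tilde b+1}{\tilde a+\tilde b+2}$, that is, $(1-\gamma)(\tilde a+\tilde b+2)>1$. Choose $a'<\tilde a$ and $b'<\tilde b$, possibly negative, with $(1-\gamma)(a'+b'+2)>1$. Given the horizon $T$, put

$$r=T^{\gamma-1},$$

which tends to $0$ as $T$ grows.

By Definition 3, there are constants $c,d>0$ such that, for large $T$, we can choose finite $2r$-separated sets $X_0\subseteq X$ and $Y_0\subseteq Y$ of sizes $N\ge cr^{-a'}$ and $K\ge dr^{-b'}$. We can also require $K\ge2$, because two fixed distinct ads are $2r$-separated once $r$ is small. The quantity $NK/r^2\ge cd\,T^{(1-\gamma)(a'+b'+2)}$ grows faster than $T$. Hence there is a $T_0$, depending only on the spaces and $\gamma$, such that for all $T\ge T_0$,

$$r\le\frac14,\qquad K\ge2,\qquad T\le\frac{NK}{32r^2}\le N\left\lfloor\frac K{16r^2}\right\rfloor. \tag{4}$$

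**Hard instances:** For each map $v:X_0\to Y_0$, define

$$\mu_v(x,y)=\frac12+\max_{x_0\in X_0}\big(r-L_X(x,x_0)-L_Y(y,v(x_0))\big)_+,$$

and let the payoffs be Bernoulli. This function takes values in $[\frac12,\frac34]$. It satisfies (1), because that condition is preserved by maxima. For $x\in X_0$, only the term $x_0=x$ can be positive, so

$$\mu_v(x,y)=\tfrac12+h(y,v(x)),\qquad\text{where}\quad h(y,w)=\big(r-L_Y(y,w)\big)_+.$$

In particular, the best ad for $x$ has mean $\frac12+r$. Since $Y_0$ is $2r$-separated, each $y\in Y$ has $h(y,w)>0$ for at most one $w\in Y_0$. Therefore

$$\frac1K\sum_{w\in Y_0}h(y,w)\le\frac rK\qquad\text{for every }y\in Y. \tag{5}$$

By (4), the $T$ rounds can be split into at most $N$ nonempty consecutive blocks, each of length at most $K/(16r^2)$. Assign a different point of $X_0$ to each block, and use it as the query throughout that block. Finally, draw $v$ uniformly at random.

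**Lemma 7.** *For every algorithm, a block of length $M\le K/(16r^2)$ contributes at least $rM/8$ to the regret, on average over $v$.*

*Proof.* Let $x$ be the query of the block, and condition on the history before the block. That history depends on $v$ only through its values at other queries, so $w=v(x)$ is still uniform on $Y_0$.

Number the rounds of the block $1,\dots,M$ and encode the payoffs as signs $\sigma_t=2\hat\mu_t-1$. The ad $y_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. On the finite set of pairs $(w,\sigma)\in Y_0\times\{-1,1\}^M$, define

$$h_t=h(y_t,w),\qquad \rho=1-\frac1{rM}\sum_{t=1}^Mh_t,\qquad \Lambda=\prod_{t=1}^M(1+2h_t\sigma_t).$$

Then $\rho\in[0,1]$, and the expected regret of the block is $rM\,\mathbf E[\rho]$. The pair $(w,\sigma)$ has probability

$$\frac1K\prod_{t=1}^M\Big(\frac12+h_t\sigma_t\Big)=\frac{\Lambda}{K2^M}.$$

Thus $\mathbf E[f]=\mathbf E_0[\Lambda f]$ for every function $f$, where $\mathbf E_0$ is the uniform average over all pairs.

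Averaging over $w$ with $\sigma$ fixed gives $\mathbf E_0[h_t]\le r/K$, by (5). Averaging over $\sigma_t$ gives $\mathbf E_0[h_t\sigma_t]=0$, since $h_t$ does not depend on $\sigma_t$. Using (2) and $0\le h_t\le r\le\frac14$, we obtain

$$\mathbf E_0[\rho]\ge1-\frac1K\ge\frac12,\qquad \mathbf E_0[\ln\Lambda]\ge\sum_{t=1}^M\mathbf E_0\big[2h_t\sigma_t-4h_t^2\big]\ge-\frac{4Mr^2}K\ge-\frac14.$$

Also by (2), $1+2\rho\ge1+\rho+\rho^2\ge e^\rho$. Consequently,

$$1+2\,\mathbf E[\rho]=\mathbf E_0\big[\Lambda(1+2\rho)\big]\ \ge\ \mathbf E_0\big[e^{\rho+\ln\Lambda}\big]\ \ge\ 1+\mathbf E_0[\rho]+\mathbf E_0[\ln\Lambda]\ \ge\ \frac54. \tag{6}$$

So $\mathbf E[\rho]\ge1/8$, whatever the earlier history. □

**Lemma 8.** *For every $T\ge T_0$ and every algorithm $A$, some instance $\mu_v$ gives $\mathcal R_A(T)\ge T^\gamma/8$ on the query sequence above.*

*Proof.* Sum Lemma 7 over the blocks. The regret averaged over $v$ is at least $rT/8=T^\gamma/8$, and some $v$ attains at least the average. □

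This proves the second part of Theorem 1 with $C=1/8$. The proof also covers randomized algorithms: in Lemma 7, condition on the algorithm's random seed as well.

## 4 CONCLUSIONS

Each half of Theorem 1 comes down to one short chain of inequalities. Inequality (3) reads the earnings of an ad from its index at its last display, so the only probabilistic work in the upper bound is to keep one index high. Inequality (6) bounds the regret by two averages under fair coins, where the algorithm's choices are independent of the hidden ad.

The second argument also applies to the classical problem with $K\ge2$ arms and horizon $T\ge K$. Take one query, $K$ ads at mutual distance $1$, a single block, and $r=\frac14\sqrt{K/T}$. Lemma 7 then gives regret at least $\sqrt{KT}/32$. The price of the shorter proof is a slightly smaller constant than the $1/20$ of Auer et al. [2002b].
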